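# A Short Proof and a Correction of the Value-Policy Iteration Bounds for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafarpour and Coogan state two main results for interval Markov decision processes (IMDPs) with continuous actions. The first is that an action-space relaxation bounds the pessimistic optimal value from above. The second is an error bound for value iteration when projected gradient steps replace the maximization over actions. We derive the upper bound, in full generality, from one inclusion of sets. We show that the accompanying concavity claim and the error bound are false as printed. We then prove a corrected error bound from a single inequality between function values. Whenever the gradient in the algorithm exists everywhere, the same inequality gives geometric convergence to the exact optimal value. A variant of the algorithm satisfies the error bound without this condition.

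## I. Introduction

*Motivation and Problem Statement:* In an IMDP, rewards and transition probabilities are specified only up to intervals. For finitely many actions, the worst-case theory is developed in [2], and more general uncertainty sets are treated in [3], [4]. With continuous actions, each step of value iteration contains a max-min problem. In [5], this problem is split into one maximization per state. These maximizations are convex programs when the lower transition bounds are concave and the upper ones are convex.

In [1], Jafarpour and Coogan relax a general IMDP to one with this structure. They compare the two optimal values in [1, Theorem 4.2], and they bound the error of a gradient-based value iteration in [1, Theorem 4.5]. Their argument sorts the value vector to obtain a closed form of the Bellman operator, estimates its Hessian, tracks the distance to the maximizing policy, and converts that distance into a value error by an integral formula. We know of no other proof, and we look for a simpler one.

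*Contributions:* First, we prove the three comparison statements of [1, Theorem 4.2] at full strength in a few lines (Theorem 4.2(i)).

Second, we show that the remaining statements **cannot be proved as printed, because they are false**. The concavity in [1, Theorem 4.2(ii)] can fail. In addition, [1, Theorem 4.5] needs a sign condition on the rewards, a shift of the iteration index by one, and in general a smaller learning rate. Examples 4.7–4.9 exhibit each failure.

Third, we prove the corrected statements (Theorem 4.2(ii), Theorem 4.4 and Corollary 4.5). The simplification is to measure the progress of the gradient steps in value, so that distances to the maximizing policy need not be tracked. The proofs use only Banach's fixed-point theorem and elementary facts about convex functions.

## II. Notations and Mathematical Preliminary

Inequalities, minima and maxima between vectors are entrywise. We write $\max(v)$ for the largest entry of $v$, $\mathbf 1$ for the all-ones vector, $t_+=\max\{t,0\}$, and $\|X\|_\infty$ for the $\ell_\infty$-diameter of a set $X$.

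Fix $\gamma\in(0,1)$. We call $H:\mathbb R^n\to\mathbb R^n$ *discounted* if it satisfies the following form of Blackwell's condition [6]:

$$H(v)\le H(w)+\gamma\max(v-w)\,\mathbf 1\qquad\text{for all }v,w. \tag{1}$$

The maps $v\mapsto r+\gamma Pv$ with $P$ stochastic satisfy (1), and minima and maxima preserve (1). A discounted map is monotone and is an $\ell_\infty$-contraction with rate $\gamma$. It therefore has a unique fixed point $\operatorname{fix}H$. Moreover,

$$v\le H(v)\quad\Longrightarrow\quad v\le\operatorname{fix}H, \tag{2}$$

because $t=\max(v-\operatorname{fix}H)$ then satisfies $t\le\gamma t$. In particular, discounted maps $H\le H'$ have $\operatorname{fix}H\le\operatorname{fix}H'$.

Let $A\subset\mathbb R^m$ be convex and compact, with Euclidean projection $\operatorname{Proj}_A$. Derivatives are taken relative to $A$. A function $f:A\to\mathbb R$ is *$c$-strongly concave* if $f+\frac c2\|\cdot\|_2^2$ is concave, and *$K$-weakly convex* if $f+\frac K2\|\cdot\|_2^2$ is convex. It is *$K$-smooth* if its gradient is $K$-Lipschitz, which implies $K$-weak convexity. A differentiable function with the first two properties satisfies

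$$-\tfrac K2\|b-a\|_2^2\le f(b)-f(a)-\langle\nabla f(a),b-a\rangle\le-\tfrac c2\|b-a\|_2^2 . \tag{3}$$

The next estimate is standard; see [8], and [9] for the sharp rate. Testing the gradient step against a point on a segment is a device used in [7].

**Lemma 2.1 (Gradient steps).** *Let $f$ satisfy (3) on $A$ with $0<c\le K$. Let $a'$ result from $a\in A$ by $\ell$ steps of $a\mapsto a^+=\operatorname{Proj}_A(a+\frac1K\nabla f(a))$. Then, with $q=(1-c/K)^\ell$,*

$$f(a')\ge(1-q)\max_A f+q\,f(a).$$

*Proof.* Completing the square shows that $a^+$ maximizes $u(x)=\langle\nabla f(a),x-a\rangle-\frac K2\|x-a\|_2^2$ over $A$. Let $b$ maximize $f$, and put $\theta=c/K$. The two sides of (3) give

$$\begin{aligned}
f(a^+)-f(a)&\ge u(a^+)\ge u(a+\theta(b-a))\\
&=\theta\big(\langle\nabla f(a),b-a\rangle-\tfrac c2\|b-a\|_2^2\big)\ge\theta\,(f(b)-f(a)).
\end{aligned}$$

Each step thus multiplies the gap $\max_A f-f$ by at most $1-\theta$. ∎

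## III. Interval Markov Decision Process

An IMDP $(S,A,[P],[R],\gamma)$ consists of a set $S$ of $n$ states, a compact action set $A\subset\mathbb R^m$, reward intervals $[\underline R(s,a),\overline R(s,a)]$, and intervals $[\underline P(i,s,a),\overline P(i,s,a)]\subseteq[0,1]$ for the probability of moving from $s$ to $i$. The sets

$$\Delta_{s,a}=\Big\{p\in\mathbb R^S:\ \underline P(\cdot,s,a)\le p\le\overline P(\cdot,s,a),\ \textstyle\sum_ip(i)=1\Big\}$$

are required to be nonempty. Put

$$Q_s(v,a)=\underline R(s,a)+\gamma\min_{p\in\Delta_{s,a}}\langle p,v\rangle . \tag{4}$$

For a policy $\pi\in A^S$, define

$$\mathsf F(v,\pi)(s)=Q_s(v,\pi(s)),\qquad \mathsf G(v)(s)=\max_{a\in A}Q_s(v,a).$$

These are the lower operators $\underline{\mathsf F}$ and $\underline{\mathsf G}$ of [1]. As there, maxima over actions are understood to be attained.

The *pessimistic optimal value* is $V^*_{\rm p}=\max_\pi\min_{\mathcal M}V^{\mathcal M}_\pi$. Here $\mathcal M$ ranges over the Markov decision processes whose data lie in the intervals, and $V_\pi^{\mathcal M}$ is the expected discounted reward of $\pi$ in $\mathcal M$.

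**Proposition 3.1 (Bellman operator).** *For every IMDP:*

*(i) the maps $\mathsf F(\cdot,\pi)$ and $\mathsf G$ are discounted, and $V^*_{\rm p}=\operatorname{fix}\mathsf G$;*

*(ii) $Q_s=\max_{j\in S}Q_{s,j}$, where*

$$\begin{aligned}
Q_{s,j}(v,a)=\underline R(s,a)+\gamma v(j)&+\gamma\sum_{i}(v(i)-v(j))_+\,\underline P(i,s,a)\\
&-\gamma\sum_i(v(j)-v(i))_+\,\overline P(i,s,a).
\end{aligned}\tag{5}$$

*Proof.* For part (i), $V^{\mathcal M}_\pi$ is the fixed point of $v\mapsto r+\gamma Pv$, where $r$ and $P$ are the rewards and transitions of $\mathcal M$ under $\pi$. The minimum of these maps over $\mathcal M$ is $\mathsf F(\cdot,\pi)$, whose maximum over $\pi$ is $\mathsf G$. Both are therefore discounted, and (2) gives

$$\operatorname{fix}\mathsf F(\cdot,\pi)\le V^{\mathcal M}_\pi,\qquad \operatorname{fix}\mathsf F(\cdot,\pi)\le\operatorname{fix}\mathsf G .$$

The first is an equality if $\mathcal M$ is chosen, state by state, to attain the minimum at $\operatorname{fix}\mathsf F(\cdot,\pi)$. The second is an equality if $\pi$ attains the maximum at $\operatorname{fix}\mathsf G$.

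For part (ii), write $\langle p,v\rangle=v(j)+\sum_i(v(i)-v(j))p(i)$. Bounding each $p(i)$ shows that $Q_s\ge Q_{s,j}$. Equality holds if some $p\in\Delta_{s,a}$ is at its lower bound wherever $v(i)>v(j)$ and at its upper bound wherever $v(i)<v(j)$.

Take a minimizer $p$ in (4). Among the states where $p$ exceeds its lower bound, let $j$ have the largest $v(j)$. The first condition holds by this choice. The second holds because moving mass from $j$ to $i$ would otherwise decrease $\langle p,v\rangle$. If $p$ exceeds its lower bound nowhere, let $j$ minimize $v$. ∎

**Remark 3.2 (Comparison with the literature).** Part (i) is classical [2]–[4]. Formula (5) is the decomposition of [5, Theorem 3.2], obtained there by duality, and the exchange argument is the one behind the greedy procedure of [2]. We include the proofs to keep the paper self-contained.

## IV. Efficient Estimation of Optimal Values

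### A. Action-space relaxation IMDP

**Definition 4.1 (Relaxation [1]).** An IMDP $(S,A^{\rm cv},[P^{\rm cv}],[R^{\rm cv}],\gamma)$ is an *action-space pessimistic relaxation* of $(S,A,[P],[R],\gamma)$ if:

(i) $A^{\rm cv}$ is convex and contains $A$;

(ii) $\underline P\le\underline P^{\rm cv}$, $\overline P^{\rm cv}\le\overline P$ and $\underline R\le\underline R^{\rm cv}$ for actions in $A$;

(iii) $\underline R^{\rm cv}$ and $\underline P^{\rm cv}$ are concave in the action, and $\overline P^{\rm cv}$ is convex in the action.

The superscript cv marks all objects built from the relaxation. Part (i) of the next theorem is exactly [1, Theorem 4.2(i), (iii), (iv)]. Part (ii) replaces [1, Theorem 4.2(ii)].

**Theorem 4.2 (Pessimistic relaxation).** *For every action-space pessimistic relaxation, every $v\in\mathbb R^S$ and every $s\in S$:*

*(i) $\mathsf F(v,\pi)\le\mathsf F^{\rm cv}(v,\pi)$ for all $\pi\in A^S$, $\ \mathsf G(v)\le\mathsf G^{\rm cv}(v)$, and $V^*_{\rm p}\le V^{{\rm cv},*}_{\rm p}$.*

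*(ii) Let $\underline R^{\rm cv}(s,\cdot)$ be $c$-strongly concave, where $c=0$ is allowed. Then every $Q^{\rm cv}_{s,j}(v,\cdot)$ is $c$-strongly concave. So is $Q_s^{\rm cv}(v,\cdot)$, provided that it is differentiable on $A^{\rm cv}$.*

*Proof.* For part (i), let $a\in A$. Then $\Delta^{\rm cv}_{s,a}\subseteq\Delta_{s,a}$ and $\underline R(s,a)\le\underline R^{\rm cv}(s,a)$, so (4) gives $Q_s(v,a)\le Q^{\rm cv}_s(v,a)$. This is the first inequality. The second follows from $A\subseteq A^{\rm cv}$, and the third from (2).

For part (ii), the first claim follows from the signs in (5). For the second, restrict $Q^{\rm cv}_s(v,\cdot)+\frac c2\|\cdot\|_2^2$ to a segment and subtract its chord. This gives a differentiable function $\phi=\max_j\phi_j$ on $[0,1]$, with each $\phi_j$ concave and $\phi(0)=\phi(1)=0$. We must show that $\phi\ge0$.

If not, the leftmost minimizer $t$ of $\phi$ is interior and $\phi'(t)=0$. Any $\phi_j$ with $\phi_j(t)=\phi(t)$ satisfies $\phi_j(u)\le\phi_j(t)+o(|u-t|)$, so by concavity it is maximal at $t$. The other $\phi_j$ stay below $\phi(t)$ near $t$ by continuity. Hence $\phi\le\phi(t)$ just to the left of $t$, a contradiction. ∎

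General criteria of this kind for piecewise-defined functions are studied in [10].

### B. Iteration-distributed optimization

Only the relaxation appears in this subsection. We drop the superscript cv and write $V=V^{{\rm cv},*}_{\rm p}$.

**Assumption 4.3.** We have $\underline R\le\underline m$ for some $\underline m\ge0$. Each $\underline R(s,\cdot)$ is $c$-strongly concave and $L$-smooth, with $0<c\le L$. Each $\underline P(i,s,\cdot)$ and $\overline P(i,s,\cdot)$ is $L_P$-smooth.

This is implied by [1, Assumption 4.4], which has $L_P=L$ and also requires second derivatives. Given a learning rate $\beta\ge0$ and an integer $\ell\ge0$, the *value-policy iteration* of [1] is

$$v^{k+1}=\mathsf F(v^k,\pi^k),\qquad\pi^{k+1}=\mathsf T_{v^{k+1}}^{\,\ell}(\pi^k), \tag{6}$$

where $\mathsf T_v(\pi)(s)=\operatorname{Proj}_A\big(\pi(s)+\beta\nabla_aQ_s(v,\pi(s))\big)$. Set

$$B=\frac{\underline m}{1-\gamma},\qquad\mathcal X=[0,B]^S\times A^S,\qquad M=\sup_{\mathcal X}\Big\|\frac{\partial\mathsf F}{\partial\pi}\Big\|_\infty .$$

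The matrix norm is the induced one, so $M$ is the supremum of $\|\nabla_aQ_s(v,a)\|_1$ over $s\in S$, $v\in[0,B]^S$ and $a\in A$. Both (6) and the definition of $M$ presuppose that this gradient exists. For a constant $K\ge c$, put

$$q=\Big(1-\frac cK\Big)^{\ell},\qquad\varepsilon=qM\|A\|_\infty,\qquad E_k=\gamma^k\|V\|_\infty+\frac{1-\gamma^k}{1-\gamma}\,\varepsilon .$$

In this notation, [1, Theorem 4.5] asserts that $\mathcal X$ is forward invariant and that, for $v^0=0$, any $\pi^0$, $K=L$ and $\beta=1/L$,

$$v^k\le V\le v^k+E_k\mathbf 1\qquad(k\ge1). \tag{7}$$

The corrected statement uses

$$K=L+\gamma(n-1)BL_P. \tag{8}$$

**Theorem 4.4 (Value-policy iterations).** *Let a relaxation satisfy Assumption 4.3 and $\underline R\ge0$, and let $\partial\mathsf F/\partial\pi$ exist on $\mathcal X$. Then:*

*(i) the compact set $\mathcal X$ is forward invariant for (6), for every $\beta\ge0$.*

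*Now take $K$ from (8), $\beta=1/K$, $v^0=0$ and any $\pi^0\in A^S$. For all $k\ge0$:*

*(ii) $v^{k+1}\le V\le v^{k+1}+E_k\mathbf 1$. If also $\pi^0=\mathsf T^{\,\ell}_{v^0}(\pi^{-1})$ for some policy $\pi^{-1}$, then (7) holds.*

*(iii) $v^k\le v^{k+1}$ and $\|V-v^{k+1}\|_\infty\le\big(q+(1-q)\gamma\big)^k\|V\|_\infty$.*

*Proof.* For part (i), if $v\in[0,B]^S$, then (4) gives $0\le Q_s(v,a)\le\underline m+\gamma B=B$. The projection keeps policies in $A^S$.

For part (ii), $0\le\mathsf G(0)$ gives $v^0\le V$ by (2). By induction, $v^{k+1}\le\mathsf G(v^k)\le\mathsf G(V)=V$. Put $e_k=\|V-v^k\|_\infty$. Since $0\le v^1\le V$, we have $e_1\le e_0=\|V\|_\infty$.

For $v\in[0,B]^S$ we have $\sum_i|v(i)-v(j)|\le(n-1)B$, so each $Q_{s,j}(v,\cdot)$ is $K$-smooth by (5). Their maximum $Q_s(v,\cdot)$ is therefore $K$-weakly convex, and it is $c$-strongly concave by Theorem 4.2(ii). Lemma 2.1, applied at each state, gives the key inequality

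$$v^{k+1}\ \ge\ (1-q)\,\mathsf G(v^k)+q\,\mathsf F(v^k,\pi^{k-1})\qquad(k\ge1). \tag{9}$$

The upper bound in (3) gives $\mathsf G(v^k)-\mathsf F(v^k,\pi^{k-1})\le M\|A\|_\infty\mathbf 1$, and (1) gives $\mathsf G(v^k)\ge V-\gamma e_k\mathbf 1$. Thus (9) yields

$$e_{k+1}\le\gamma e_k+\varepsilon\qquad(k\ge1),$$

and hence $e_{k+1}\le E_k$. If $\pi^0=\mathsf T^{\,\ell}_{v^0}(\pi^{-1})$, then (9) also holds for $k=0$, and so $e_k\le E_k$.

For part (iii), we have $v^1\ge v^0$. If $v^k\ge v^{k-1}$, then $\mathsf G(v^k)\ge\mathsf F(v^k,\pi^{k-1})\ge v^k$ by monotonicity, and (9) gives

$$v^{k+1}\ge(1-q)\,\mathsf G(v^k)+q\,v^k\ge v^k .$$

By induction, this holds for every $k\ge1$. Subtracting the first inequality from $V$ gives $e_{k+1}\le\big((1-q)\gamma+q\big)e_k$. ∎

When the gradient of $Q_s$ does not exist, we can use the smooth pieces (5) instead.

**Corollary 4.5 (Nondifferentiable case).** *Let a relaxation satisfy Assumption 4.3 and $\underline R\ge0$. Replace $\mathsf T^{\,\ell}_v(\pi)(s)$ by the following update. For each $j\in S$, run $\ell$ projected gradient steps on $Q_{s,j}(v,\cdot)$ from $\pi(s)$, reaching $a_j$. Return an $a_j$ with the largest $Q_{s,j}(v,a_j)$. Then Theorem 4.4(i), (ii) hold, with $M$ the supremum of $\|\nabla_aQ_{s,j}(v,a)\|_1$ over $s,j\in S$, $v\in[0,B]^S$ and $a\in A$.*

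*Proof.* Choose $j$ with $\max_aQ_{s,j}(v,a)=\mathsf G(v)(s)$. This piece satisfies (3). By Proposition 3.1(ii) and Lemma 2.1, the returned action $a'$ has

$$Q_s(v,a')\ge Q_{s,j}(v,a_j)\ge\mathsf G(v)(s)-\varepsilon .$$

This gives $e_{k+1}\le\gamma e_k+\varepsilon$ again, and the rest of the proof is unchanged. ∎

**Remark 4.6 (Comparison with the literature).**

(i) *(Constants):* The proof of Theorem 4.4 works for any $K\ge c$ such that $Q_s(v,\cdot)$ is $K$-weakly convex for all $s\in S$ and $v\in[0,B]^S$. We therefore recover exactly the learning rate and the $\varepsilon$ of [1] whenever these functions are $L$-smooth, as the proof in [1] supposes. For affine transition bounds, (8) itself gives $K=L$. The condition $\underline R\ge0$ can always be arranged by adding a constant to the rewards, which only translates $V$.

(ii) *(Simplification):* Theorem 4.2(i) needs no formula for the inner minimum. Inequality (9) replaces the maximizing-policy map, the Hessian estimate and the integral formula of [1]. It also avoids using a Euclidean contraction estimate for policies in the $\ell_\infty$-norm. Theorem 4.4(iii) shows that, in its setting, there is no residual error even for $\ell=1$.

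(iii) *(Earlier ideas):* The recursion $e_{k+1}\le\gamma e_k+\varepsilon$ is the usual one for approximate value iteration [11] and is also used in [1]. The monotonicity argument in Theorem 4.4(iii) is that of modified policy iteration [12]. An inequality like (9), with a rate of the same form, appears in [13, Theorem 1(b)] and its discussion, for Frank–Wolfe policy updates.

We finish with the counterexamples. In each of them,

$$\gamma=\tfrac12,\qquad\underline R(s,a)=\overline R(s,a)=r_s-a^2,\qquad v^0=0,\qquad\ell\ge1 .$$

Each IMDP is its own relaxation and satisfies [1, Assumption 4.4] with $c=L=2$. So [1] prescribes $\beta=\frac12$ and obtains $\varepsilon=0$, and (7) would give $0\le V-v^k\le2^{-k}\|V\|_\infty\mathbf 1$.

**Example 4.7 (The sign condition and the index shift).** Take one state and $A=[-1,1]$, so that $V=2r_1$.

If $r_1=-1$ and $\pi^0=0$, then $v^1=-1>V$. Both the invariance of $\mathcal X$ and the lower bound in (7) fail.

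If $r_1=1$ and $\pi^0=1$, then $v^1=0$ and $\pi^k=0$ for $k\ge1$. Hence $V-v^k=2^{1-k}V$, and the upper bound in (7) fails for every $k\ge1$. The shifted upper bound in Theorem 4.4(ii) holds with equality.

**Example 4.8 (The learning rate).** Take $S=\{1,2\}$, $A=[-1,1]$, $r=(3,1)$ and

$$[P](1,s,a)=[1-a^2,1],\qquad[P](2,s,a)=[0,1].$$

Then

$$Q_s(v,a)=r_s+\tfrac12v(1)-\big(1+\tfrac12(v(1)-v(2))_+\big)a^2$$

is smooth and strongly concave in $a$, and $V=(6,4)$. From $\pi^0\equiv1$ we get $v^1=(2,0)$ and $Q_s(v^1,a)=r_s+1-2a^2$. A gradient step with $\beta=\frac12$ sends $a$ to $-a$, so the actions stay in $\{-1,1\}$. Therefore $v^k=(2,0)$ for all $k\ge1$, and the error is always $4$.

The cause is that (5) multiplies the transition bounds by value differences, so $Q_s$ need not be $L$-smooth. The equality $c=L$ is not essential: (7) also fails with $c=1$ once $\ell$ and $k$ are large.

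**Example 4.9 (Concavity).** Take $S=\{1,2\}$, $A=[0,1]$, $r=(9,1)$ and

$$[P](1,s,a)=[\tfrac12,1],\qquad[P](2,s,a)=[0,1-a].$$

Whenever $v(1)-v(2)=8$,

$$Q_s(v,a)=r_s+\tfrac12v(2)+g(a),\qquad g(a)=\max\{2,4a\}-a^2 .$$

Since $g(0)=2$, $g(\frac12)=\frac74$ and $g(1)=3$, this function is not concave. This refutes [1, Theorem 4.2(ii)], whose proof treats the maximizing index $j$ as independent of $a$.

As $\max g=3$, we have $V=(16,8)$. From $\pi^0\equiv0$ we get $v^1=(9,1)$. The difference $v^k(1)-v^k(2)$ stays equal to $8$, and $g'(0)=0$ keeps $\pi^k\equiv0$. Hence $v^k\to(14,6)\ne V$ for every learning rate and every $\ell$. Without differentiability, the algorithm itself must therefore change, as it does in Corollary 4.5.

The same defect occurs in [1, Example 4.6]. There the least feasible probability of either state is $\max\{0.5a,\,0.3-0.3a\}$, so $Q_s(v,\cdot)$ has a convex kink at $a=\frac38$ whenever $v(1)\ne v(2)$.

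## V. Conclusions

The relaxation bound of [1] follows from an inclusion of uncertainty sets. Its concavity claim and its error bound are false as printed. The corrected error bound follows from the fact that each gradient step closes a fixed fraction of the gap in value. In the differentiable case, the same fact shows that the value-policy iteration converges geometrically to the optimal value of the relaxation.
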